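Claude

*Autonomous unpublished manuscript*

UDC 517.977.8

Mathematics Subject Classification (2020). Primary 49J35, 49N70. Secondary 35F21.

# A MINIMAX THEOREM FOR PLAYERS WHOSE SPEEDS ARE NOT IN RESONANCE

**1.** We study the passage between the two numbers

$$v_0=\min_{x\in X}\max_{y\in Y}F(x,y),\qquad v_\infty=\max_{y\in Y}\min_{x\in X}F(x,y), \tag{1}$$

where $F$ is an arbitrary continuous function and $X$, $Y$ are compact geodesic metric spaces. This means that any two points are joined by a curve whose length equals their distance. Examples are compact convex subsets of the Euclidean space $E_n$, compact connected Riemannian manifolds, and finite connected metric graphs.

Gračev and Evtušenko [1] proposed solving the first problem in (1), in Euclidean spaces, by means of the system

$$\dot x=-\varepsilon F_x(x,y),\qquad \dot y=F_y(x,y). \tag{2}$$

They established local convergence to nondegenerate solutions for small $\varepsilon$; this local theory was developed further in [2] and [3]. They also observed, for $F=e^{x^2}\sin 2\pi(x-y)$, that the same system finds a minimax when $\varepsilon\ll1$ and a maximin when $\varepsilon\gg1$. This suggests that the order of min and max is a limiting form of a ratio of speeds. Which value, then, belongs to an intermediate ratio? System (2) cannot answer this, because it stops at local solutions. We therefore keep only the ratio of speeds and let both players move optimally.

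From a position $z=(x,y)$, the minimizer moves in $X$ with speed at most $\varepsilon$, and the maximizer moves in $Y$ with speed at most $1$. The payoff is

$$J_T=\frac1T\int_0^TF(x(t),y(t))\,dt .$$

A *strategy* assigns to each path of the opponent a path of the player, with some delay $h>0$: the output on $[0,t+h]$ depends only on the input on $[0,t]$. We write $\sigma$ and $\tau$ for strategies of the minimizer and the maximizer. The game with payoff $J_T$ has a value $W_T^\varepsilon(z)$ (Lemma 1).

We say that the *minimax equality* holds at $\varepsilon$ if $W_T^\varepsilon$ converges uniformly to a constant $v$ as $T\to\infty$ and, from every initial position,

$$\inf_\sigma\sup_{y(\cdot)}\limsup_{T\to\infty}J_T=\sup_\tau\inf_{x(\cdot)}\liminf_{T\to\infty}J_T=v. \tag{3}$$

The ratio $\varepsilon$ is called *resonant* for $(X,Y)$ if the minimax equality fails for at least one continuous $F$.

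On the tori $X=\mathbb T^n=E_n/\mathbb Z^n$ and $Y=\mathbb T^m$, this is the ergodic problem for the Isaacs equation

$$U_t+\varepsilon|U_x|-|U_y|=F(x,y),\qquad U|_{t=0}=0, \tag{4}$$

whose Hamiltonian is neither convex nor coercive. In [4] and [5], ergodicity was proved for special payoffs: those with a saddle point, and those of the form $f(x-y)$ with $\varepsilon\ne1$. Cardaliaguet [6] treated general payoffs for $n=m=1$, where every irrational $\varepsilon$ is nonresonant. Hochart [7] characterized ergodicity for all payoffs by means of invariant sets. To our knowledge, the problem for general $F$ in higher dimensions has remained open. In related games where each player controls his own state, the limit value need not exist at all [8].

**Theorem 1.** *Let $X$ and $Y$ be compact geodesic spaces.*

(a) *At most countably many ratios are resonant for $(X,Y)$.*

(b) *For every continuous $F$ there is a nonincreasing function $v(\varepsilon)$ on $(0,\infty)$ such that*

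$$\lim_{\varepsilon\to0}v(\varepsilon)=\min_x\max_yF,\qquad \lim_{\varepsilon\to\infty}v(\varepsilon)=\max_y\min_xF,$$

*and, for every $\varepsilon>0$,*

$$\lim_{T\to\infty}\max_zW_T^\varepsilon(z)=v(\varepsilon-0),\qquad \lim_{T\to\infty}\min_zW_T^\varepsilon(z)=v(\varepsilon+0).$$

*The minimax equality holds exactly at the points of continuity of $v$, with value $v(\varepsilon)$.*

(c) *At every point of differentiability of $v$, hence for almost every $\varepsilon$, we have $\max_z|W_T^\varepsilon(z)-v(\varepsilon)|=O(T^{-1/2})$.*

No convexity or smoothness of $F$ is needed, the players do not randomize, and the exceptional set in (a) does not depend on $F$.

The proof is given in §2. In §3 we treat convex sets and Lipschitz payoffs, and obtain the rate $1/T$ for every ratio, together with optimal descent and ascent rules. In §4 we show that convexity of just one of the spaces excludes resonance. In §5 we determine the resonant ratios of tori, apart from certain algebraic irrational values of $\varepsilon^2$. The answer is complete if $\min(n,m)=1$ or $n=m=2$.

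**Example.** Let $X=Y=\mathbb T^1$ and $F=\sin2\pi(x-y)$. The faster player reaches and holds the phase he prefers, so $v=1$ for $\varepsilon<1$ and $v=-1$ for $\varepsilon>1$. Thus $\varepsilon=1$ is resonant.

For the function of [1] on $[-1,1]\times\mathbb T^1$ we again have $v=1$ for $\varepsilon<1$. By §4 there is now no jump, and $v$ takes every value strictly between the maximin and the minimax.

**2.** Let us allow arbitrary speeds $a>0$ for the minimizer and $b>0$ for the maximizer. We give $X\times Y$ the maximum $d$ of the two metrics, and denote its diameter by $D$. Let $\omega$ be the modulus of continuity of $F$. We set $\Omega=\max F-\min F$, $\|F\|=\max|F|$, $r_+=\max(r,0)$, and

$$I_ru(x,y)=\min_{d(x,x')\le r}u(x',y),\qquad S_ru(x,y)=\max_{d(y,y')\le r}u(x,y').$$

In a geodesic space, a step of length at most $r$ can reduce the distance to a given point from $\rho$ to $(\rho-r)_+$. Hence these operators preserve continuity, and

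$$I_rI_s=I_{r+s},\qquad S_rS_s=S_{r+s},\qquad S_sI_r\le I_rS_s. \tag{5}$$

For a step $\alpha>0$ put

$$\Psi u=\alpha F+I_{a\alpha}S_{b\alpha}u,\qquad u_j=\Psi^j0 .$$

The operator $\Psi$ is monotone and commutes with the addition of constants. The function $u_N$ is the value of a discrete game with payoff $\alpha\sum_{s<N}F(x_s,y_s)$. In each round of this game the minimizer moves by at most $a\alpha$, and then the maximizer moves by at most $b\alpha$.

**Lemma 1.** *The continuous game with payoff $TJ_T$ has a value $V_T^{a,b}$, and*

$$|V_T^{a,b}-u_{\lfloor T/\alpha\rfloor}|\le T\omega(2(a+b)\alpha)+\alpha\|F\|. \tag{6}$$

**Proof.** Two strategies with delay determine a unique play, constructed successively on short time intervals. Hence the lower value does not exceed the upper value.

The minimizer can apply his optimal discrete rule to the samples $y_s=y(s\alpha)$, and travel along a geodesic from $x_s$ to $x_{s+1}$ during $[(s+1)\alpha,(s+2)\alpha]$. The maximizer can apply his rule to $x_s=x(s\alpha)$, and travel from $y_s$ to $y_{s+1}$ during $[(s+2)\alpha,(s+3)\alpha]$. Both are strategies with delay $\alpha$. In either case the actual position during $[s\alpha,(s+1)\alpha]$ is within $2(a+b)\alpha$ of $(x_s,y_s)$.

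Thus the upper and lower values both satisfy (6). Letting $\alpha\to0$ shows that they coincide. ∎

The next lemma contains the main idea. As is usual in pursuit games, a player follows a shadow in an imagined play. With a slight advantage in speed he can catch his own shadow, and he can also let the opponent's shadow catch the real opponent. After that the initial position is forgotten.

**Lemma 2.** *Let $\delta=\min(a'-a,\ b-b')$, of either sign. Then for all $z,z'$,*

$$V_T^{a',b'}(z')\le V_T^{a,b}(z)+\int_0^T\omega\big((d(z,z')-\delta t)_+\big)\,dt. \tag{7}$$

**Proof.** Let $u_j$ and $u_j'$ be the discrete values for the two pairs of speeds. We show by induction that $d(z,z')\le r$ implies

$$u_j'(z')\le u_j(z)+\alpha\sum_{i<j}\omega\big((r-i\delta\alpha)_+\big).$$

Consider the games with $j+1$ rounds. Let $x_1$ be an optimal first move from $z$ in the unprimed game. In the primed game move $x'$ towards $x_1$, reaching a point $x_1'$ with

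$$d(x_1,x_1')\le(r+a\alpha-a'\alpha)_+ .$$

Let $y_1'$ be a best reply to $x_1'$ in the primed game. In the unprimed game move $y$ towards $y_1'$, reaching a point $y_1$ with

$$d(y_1,y_1')\le(r+b'\alpha-b\alpha)_+ .$$

Then $d(z_1,z_1')\le(r-\delta\alpha)_+$, and

$$u_{j+1}'(z')\le\alpha F(z')+u_j'(z_1'),\qquad u_{j+1}(z)\ge\alpha F(z)+u_j(z_1).$$

This gives the induction step. Now let $\alpha\to0$. ∎

**Proof of Theorem 1.** Write $V_T=V_T^{\varepsilon,1}=TW_T^\varepsilon$. The properties of $\Psi$ give

$$\max u_{i+j}\le\max u_i+\max u_j,\qquad \min u_{i+j}\ge\min u_i+\min u_j,\qquad |u_{j+1}-u_j|\le\alpha\|F\|.$$

By (6), $\max V_T$ is subadditive in $T$ and $\min V_T$ is superadditive. Consequently the following limits exist:

$$\overline v(\varepsilon)=\lim_{T\to\infty}\max W_T^\varepsilon=\inf_T\max W_T^\varepsilon,\qquad \underline v(\varepsilon)=\lim_{T\to\infty}\min W_T^\varepsilon=\sup_T\min W_T^\varepsilon. \tag{8}$$

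By (7), $W_T^\varepsilon$ depends continuously on $\varepsilon$ in the uniform norm. Hence $\overline v$ is upper semicontinuous and $\underline v$ is lower semicontinuous.

Let the minimizer repeat his optimal $N$-round rule forever, transferring it to continuous time as in Lemma 1. He secures

$$\limsup_{T\to\infty} J_T\le \max u_N/(N\alpha)+\omega(2(1+\varepsilon)\alpha).$$

By (6) and (8), the right side can be made arbitrarily close to $\overline v$. The maximizer can proceed in the same way. Hence the two sides of (3) lie in $[\underline v,\overline v]$, and the minimax equality is equivalent to $\underline v(\varepsilon)=\overline v(\varepsilon)$.

Now let $\varepsilon<\varepsilon'$ and $s=(1+\varepsilon')/(1+\varepsilon)$. Apply Lemma 2 with $(a,b)=(s\varepsilon,s)$ and $(a',b')=(\varepsilon',1)$. Then $\delta=(\varepsilon'-\varepsilon)/(1+\varepsilon)>0$, so the integral in (7) is at most $\Omega D/\delta$. A change of time gives $V_T^{s\varepsilon,s}=TW_{sT}^\varepsilon$. Therefore

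$$\max W_T^{\varepsilon'}\le\min W_{sT}^{\varepsilon}+\frac{\Omega D(1+\varepsilon)}{(\varepsilon'-\varepsilon)T}. \tag{9}$$

In the limit,

$$\underline v(\varepsilon')\le\overline v(\varepsilon')\le\underline v(\varepsilon)\le\overline v(\varepsilon).$$

Put $v=\overline v$. These inequalities and the semicontinuity show that $v$ is nonincreasing, that $v(\varepsilon-0)=\overline v(\varepsilon)$, and that $v(\varepsilon+0)=\underline v(\varepsilon)$.

The minimizer can go to a solution of the minimax problem and stay there. The maximizer can go to a best reply to the initial $x$ and stay there. By (8), for every $T$,

$$v_0-\omega(\varepsilon T)-\Omega D/T\le\underline v(\varepsilon)\le\overline v(\varepsilon)\le v_0 .$$

Taking $T=\varepsilon^{-1/2}$ gives the limit as $\varepsilon\to0$. Exchanging the players and rescaling time gives the limit as $\varepsilon\to\infty$. This proves (b).

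From (8) and (9), for $0<\delta<\varepsilon$,

$$v(\varepsilon+\delta)-\frac{\Omega D(1+2\varepsilon)}{\delta T}\le W_T^\varepsilon\le v(\varepsilon-\delta)+\frac{\Omega D(1+2\varepsilon)}{\delta T}.$$

The choice $\delta=T^{-1/2}$ proves (c).

Finally, choose a countable dense family of payoffs in $C(X\times Y)$, and let $\mathcal R$ be the union of the sets of jumps of their functions $v$. This set is countable. Both $\overline v(\varepsilon)$ and $\underline v(\varepsilon)$ are 1-Lipschitz functions of $F$ in the uniform norm. For $\varepsilon\notin\mathcal R$ they agree on a dense family, and hence for every $F$. This proves (a). ∎

For nondegenerate problems the minimax is already reached at a positive ratio. This is a global counterpart of the first theorem of [1].

**Proposition.** *Let $X_*$ be the set of minimizers of $\Phi(x)=\max_yF(x,y)$. Suppose that on a neighborhood of $X_*$ there is a Lipschitz map $\bar y(x)$ with $F(x,\bar y(x))\ge v_0$. Then $v(\varepsilon)=v_0$ for all sufficiently small $\varepsilon$.*

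By the implicit function theorem, the hypothesis holds for convex bodies $X,Y$ and $F\in C^2$ if the minimax problem has a unique solution $(x_*,y_*)$, this point is interior, and $F_{yy}$ is negative definite there.

**Proof.** Choose $r,\gamma>0$ such that $\bar y$ is defined for $d(x,X_*)\le2r$ and $\Phi\ge v_0+2\gamma$ for $d(x,X_*)\ge r$. Choose $T_0$ with $\gamma T_0>3D\Omega$. Let $\varepsilon$ be so small that

$$\varepsilon T_0\le r,\qquad \omega(\varepsilon T_0)\le\gamma,\qquad \varepsilon\operatorname{Lip}\bar y\le1/2 .$$

Divide the discrete game into blocks of duration $T_0$, with $\alpha$ dividing $T_0$.

If $d(x,X_*)\ge r$ at the start of a block, the maximizer goes to a best reply to this $x$ and stays there. He earns at least $(v_0+\gamma)T_0-(D+\alpha)\Omega$ in the block.

In all other blocks he pursues $\bar y(x_s)$. In a run of consecutive blocks of this second kind he catches it within time $2D+\alpha$ and then stays on it. He therefore loses at most $(2D+\alpha)\Omega$ relative to the rate $v_0$.

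Every run, except possibly the initial one, follows a block of the first kind, which pays for this loss when $\alpha$ is small. Hence $V_T\ge v_0T-2D\Omega$ for all multiples $T$ of $T_0$. ∎

**3.** We now return to Euclidean spaces. Here a method of the type (2), with $F$ replaced by a suitable function $u$, attains the value from every initial point. We consider the rules

$$x_{s+1}\in\operatorname*{Argmin}_{x\in X,\ |x-x_s|\le\varepsilon\alpha}S_\alpha u(x,y_s),\qquad y_{s+1}\in\operatorname*{Argmax}_{y\in Y,\ |y-y_s|\le\alpha}u(x_{s+1},y). \tag{10}$$

At interior points where $u$ is smooth and $u_x,u_y\ne0$, these are, to first order in $\alpha$, normalized gradient descent and ascent steps for $u$.

**Theorem 2.** *Let $X\subset E_n$ and $Y\subset E_m$ be compact and convex, with $D>0$, and let $F$ be $L$-Lipschitz in each variable. Put $C=4LD^2(1+1/\varepsilon)$. Then for all $\varepsilon,\varepsilon',T>0$,*

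$$|W_T^\varepsilon-v(\varepsilon)|\le C/T,\qquad |v(\varepsilon)-v(\varepsilon')|\le4LD\,|\ln(\varepsilon/\varepsilon')|. \tag{11}$$

*For $0<\alpha\le2D/\max(1,\varepsilon)$ there are a number $v_\alpha$ and a function $u$, with Lipschitz constants $4LD/\varepsilon$ in $x$ and $4LD$ in $y$, such that*

$$\alpha F+I_{\varepsilon\alpha}S_\alpha u=u+\alpha v_\alpha,\qquad |v_\alpha-v(\varepsilon)|\le4L(1+\varepsilon)\alpha. \tag{12}$$

*Against any admissible moves of the opponent, and for every $N$, the first rule in* (10) *guarantees*

$$\frac1N\sum_{s<N}F(x_s,y_s)\le v_\alpha+\frac C{N\alpha}.$$

*The second rule guarantees that this average is at least $v_\alpha-C/(N\alpha)$.*

**Proof.** In a convex set the shadow can be approached without any advantage in speed, since a contracted copy of its path leaves some speed in reserve. (Compare the exponential approach of the lion to the man in a disc [9].)

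Call $c\in E_n$ a *center* if $|c-x|\le2D$ for all $x\in X$. For $0\le\theta\le1$, let $\pi_\theta x$ be the projection of $(1-\theta)x+\theta c$ onto $X$. Projection is nonexpansive, so for $0\le\theta'\le\theta$,

$$|\pi_\theta x-x|\le2D\theta,\qquad |\pi_{\theta'}x_1-\pi_\theta x|\le(1-\theta)|x_1-x|+2D(\theta-\theta'). \tag{13}$$

Define $\pi_\theta y$ in the same way. Let $\mathcal U$ be the closed convex set of continuous functions such that, for all centers and all $\theta$,

$$u(\pi_\theta x,y)\le u(x,y)+4LD^2\theta/\varepsilon,\qquad u(x,\pi_\theta y)\ge u(x,y)-4LD^2\theta. \tag{14}$$

Given $x'\ne x$, take $\theta=|x'-x|/D$ and $c=x+(x'-x)/\theta$. Then $c$ is a center and $\pi_\theta x=x'$. The same applies to $y$. Hence every $u\in\mathcal U$ has the stated Lipschitz constants, and $\max u-\min u\le C$.

We claim that $\Psi\mathcal U\subset\mathcal U$. If $u\in\mathcal U$, then $S_\alpha u$ satisfies the first inequality in (14). Let $x_1$ attain the minimum in $I_{\varepsilon\alpha}S_\alpha u(x,y)$, and put $\theta'=\theta(1-\varepsilon\alpha/(2D))$. By (13), the move from $\pi_\theta x$ to $\pi_{\theta'}x_1$ has length at most $\varepsilon\alpha$. Thus

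$$\Psi u(\pi_\theta x,y)\le\Psi u(x,y)+2LD\alpha\theta+4LD^2\theta'/\varepsilon=\Psi u(x,y)+4LD^2\theta/\varepsilon .$$

Similarly, with $\theta'=\theta(1-\alpha/(2D))$,

$$S_\alpha u(x,\pi_\theta y)\ge S_\alpha u(x,y)-4LD^2\theta' .$$

Applying $I_{\varepsilon\alpha}$ and adding $\alpha F$ gives the second inequality in (14) for $\Psi u$.

Fix a point $z_0$. The set $\{u\in\mathcal U:u(z_0)=0\}$ is compact and convex, and contains $0$. Schauder's theorem, applied to $u\mapsto\Psi u-(\Psi u)(z_0)$, gives the equation in (12). Comparing $0$ with $u-\max u$ and $u-\min u$, and iterating $\Psi$, we obtain

$$|u_N-N\alpha v_\alpha|\le C .$$

Since $\omega(r)\le2Lr$, it follows from (6) that both $\overline v$ and $\underline v$ are within $4L(1+\varepsilon)\alpha$ of $v_\alpha$. Letting $\alpha\to0$ proves that they coincide and gives the first estimate in (11).

If $\varepsilon'>\varepsilon$, replacing $\varepsilon$ by $\varepsilon'$ lowers $\Psi u$ by at most $4LD\alpha(\varepsilon'-\varepsilon)/\varepsilon$. Iterating and letting $\alpha\to0$, we get

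$$0\le v(\varepsilon)-v(\varepsilon')\le4LD(\varepsilon'-\varepsilon)/\varepsilon .$$

Subdivision of $[\varepsilon,\varepsilon']$ gives the second estimate in (11).

Under the first rule in (10),

$$u(z_{s+1})\le u(z_s)+\alpha v_\alpha-\alpha F(z_s).$$

Under the second rule the opposite inequality holds. Summation completes the proof. ∎

The constants do not depend on the dimension. Finding $u$ is nevertheless a global problem of dynamic programming, so (10) does not have the low cost of (2).

**4.** Let us describe resonance geometrically, for general compact geodesic $X$ and $Y$.

A nonempty closed set $A\subset X\times Y$ is a *dominion of the minimizer* if, for all $(x,y)\in A$ and $y'\in Y$, there is an $x'$ with

$$(x',y')\in A,\qquad d(x,x')\le\varepsilon d(y,y').$$

A nonempty closed set $B$ is a *dominion of the maximizer* if, for all $(x,y)\in B$ and $x'\in X$, there is a $y'$ with

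$$(x',y')\in B,\qquad \varepsilon d(y,y')\le d(x,x').$$

The following lemma is the form that the criterion of [7] takes in our setting.

**Lemma 3.** *A ratio is resonant if and only if the two players have disjoint dominions.*

**Proof.** Given disjoint dominions, choose a continuous $F$ with $0\le F\le1$, equal to $0$ on $A$ and to $1$ on $B$. In the discrete game the maximizer can remain in $B$, so $W_T^\varepsilon=1$ on $B$. Exchanging the players gives $W_T^\varepsilon=0$ on $A$.

Conversely, suppose that $\underline v<\overline v$. By (7), the functions $W_T^\varepsilon$ all have the modulus of continuity $\omega$. Let $w$ be a uniform limit along a sequence $T\to\infty$. Then $\min w=\underline v$ and $\max w=\overline v$. From (5) and (6),

$$S_tI_{\varepsilon t}V_T-t\|F\|\le V_{T+t}\le I_{\varepsilon t}S_tV_T+t\|F\| .$$

Also $|V_{T+t}-V_T|\le t\|F\|$. Dividing by $T$ and passing to the limit, we obtain

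$$S_tI_{\varepsilon t}w\le w\le I_{\varepsilon t}S_tw\qquad(t>0).$$

Hence $A=\{w=\underline v\}$ and $B=\{w=\overline v\}$ are disjoint dominions. ∎

**Theorem 3.** *For a compact geodesic space $X$ the following conditions are equivalent.*

(a) *The pair $(X,Y)$ has no resonant ratio, for any compact geodesic space $Y$.*

(b) *Every map $G$ from $X$ to its nonempty compact subsets that is nonexpansive in the Hausdorff metric has a point $x\in G(x)$.*

*They hold if $X$ is a compact convex subset of a normed space.*

**Proof.** Given dominions $A$ and $B$, put

$$G(x)=\{x':\ (x,y)\in B\ \text{and}\ (x',y)\in A\ \text{for some}\ y\}.$$

This map is nonexpansive, and a fixed point yields a point of $A\cap B$. So (b) implies (a). If some $G$ has no fixed point, take $Y=X$ and $\varepsilon=1$. The diagonal and the graph of $G$ are then disjoint dominions.

Let $X$ be convex and $c\in X$. For $0<\theta<1$, the map $(1-\theta)G+\theta c$ is a contraction with nonempty compact values. On a complete metric space such a map has a fixed point [10]. Letting $\theta\to0$ gives (b). ∎

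By symmetry, convexity of $Y$ also suffices. In both cases $v$ is continuous for every continuous $F$.

**5.** We turn to equation (4), where resonance is an arithmetic property of $\varepsilon$.

**Theorem 4.** *Let $X=\mathbb T^n$ and $Y=\mathbb T^m$ carry the Euclidean metrics. All ratios*

$$\varepsilon=|k|/|l|,\qquad k\in\mathbb Z^n\setminus\{0\},\quad l\in\mathbb Z^m\setminus\{0\}, \tag{15}$$

*are resonant. For any other resonant ratio, $\varepsilon^2$ must be an irrational algebraic number of degree at most $\min(n,m)$, all of whose conjugates are real and positive. If $\min(n,m)=1$ or $n=m=2$, the resonant ratios are exactly* (15).

Thus every transcendental ratio is nonresonant in all dimensions. For $n=m=2$, the ratio $\sqrt2$ is resonant and $\sqrt3$ is not.

**Proof.** Given (15), put $k'=|l|^2k$ and $l'=|k|^2l$, so that $|l'|=\varepsilon|k'|$. Every level set of $k'\cdot x-l'\cdot y \pmod 1$ is a dominion of both players. By Lemma 3, $\varepsilon$ is resonant.

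Conversely, let $A$ and $B$ be disjoint dominions. Lift them to periodic closed subsets of $E_{n+m}$; their defining properties are preserved. Put $\lambda=\varepsilon^2$, and choose a closest pair $z_A\in A$, $z_B\in B$ in the norm $(|x|^2+\lambda|y|^2)^{1/2}$. Write

$$z_A-z_B=(\xi,-\eta),\qquad p=|\xi|,\qquad q=\varepsilon|\eta|.$$

For $0<t<1$ there are points

$$z_A+(\xi',t\eta)\in A,\quad |\xi'|\le tq;\qquad z_B+(t\xi,\eta')\in B,\quad \varepsilon|\eta'|\le tp .$$

Their difference is $((1-t)\xi+\xi',\,-(1-t)\eta-\eta')$. Its squared norm is at most

$$((1-t)p+tq)^2+((1-t)q+tp)^2=p^2+q^2-2t(1-t)(p-q)^2 .$$

Minimality forces $p=q>0$ and equality in both triangle inequalities. Hence $\xi'=t\xi$ and $\eta'=t\eta$. In other words, the closest pair can be translated along $\nu=(\xi,\eta)$. By repetition, $z_A+t\nu\in A$ and $z_B+t\nu\in B$ for all $t\ge0$.

Let $Z$ be the smallest rational subspace containing $\nu$. By Kronecker's theorem the ray $\{t\nu\}$ is dense in $Z$ modulo the lattice. Therefore $z_A+Z\subset A$. Using minimality again, we find

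$$\xi\cdot x=\lambda\,\eta\cdot y\qquad\text{for all }(x,y)\in Z. \tag{16}$$

Define $P:Z\to Z$ by letting $P(x,y)$ be the standard orthogonal projection of $(x,0)$ onto $Z$. This operator is symmetric, has a rational matrix in a rational basis, and satisfies $\langle Pz,z\rangle=|x|^2$. Equation (16) says that

$$P\nu=\mu\nu,\qquad \mu=\lambda/(1+\lambda).$$

So $\mu$ is algebraic. Let $\chi$ be its minimal polynomial. The kernel of $\chi(P)$ is a rational subspace containing $\nu$, and hence equals $Z$. Consequently the eigenvalues of $P$ are precisely the conjugates of $\mu$. They lie in $[0,1]$, and irreducibility of $\chi$ excludes $0$ and $1$.

It follows that the conjugates of $\lambda$ are positive, and that both coordinate projections are injective on $Z$. Thus

$$\deg\lambda\le\dim Z\le\min(n,m).$$

If $\lambda$ is rational, then $P$ is multiplication by $\mu$. Any nonzero integer vector $(k,l)\in Z$ then satisfies $|k|^2=\lambda|l|^2$, which gives (15).

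It remains to exclude a quadratic irrational $\lambda$ when $n=m=2$. Exchanging the players replaces $\lambda$ by $1/\lambda$, so we may assume that $\lambda$ is the larger conjugate. Then $Z=\{(Ry,y):y\in E_2\}$ for a rational matrix $R$ of norm $\varepsilon$. Consider

$$Q=\{x-Ry:(x,y)\in B\}.$$

This set is $\mathbb Z^2$-periodic. It is closed because $\mathbb Z^2+R\mathbb Z^2$ is discrete, and it is not all of $E_2$ because $z_A+Z$ misses $B$.

Let $g\in Q$ be a nearest point to some $g+e\notin Q$. Since $B$ is a dominion, there is an $h$ with

$$g+e/2-Rh\in Q,\qquad \varepsilon|h|\le|e|/2 .$$

Then $|e|\le|e/2+Rh|\le|e|$. Hence $Rh=e/2$ and $|Rh|=\varepsilon|h|$, so that $RR^\top e=\lambda e$.

The function $\rho=\operatorname{dist}(\cdot,Q)$ therefore satisfies $(RR^\top-\lambda)\nabla\rho=0$ almost everywhere. It is periodic and nonconstant, so it has a nonzero Fourier coefficient at some integer vector $k\ne0$. This gives $RR^\top k=\lambda k$, contradicting the irrationality of $\lambda$. ∎

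Nonresonance also gives an effective Hamiltonian for equations that behave like (4) at large gradients. Let $H$ be continuous and $F$ continuous and periodic. We use the standard facts that the equations $\beta u+H(\nabla u)=F$, $\beta>0$, and (4) have unique continuous periodic viscosity solutions, obey the comparison principle, and are stable under locally uniform limits [11]. Also, uniform limits of monotone consistent schemes are viscosity solutions [12]; hence $V_T$ solves (4).

**Corollary.** *Let $\varepsilon$ be nonresonant for $(\mathbb T^n,\mathbb T^m)$, and let $H(p,q)$ be continuous. Suppose that, for some $\kappa>0$, the functions $s^{-\kappa}H(sp,sq)$ converge locally uniformly as $s\to\infty$ to a function with the same sign as $\varepsilon|p|-|q|$. Then, for every continuous periodic $F$ and every $\zeta\in E_{n+m}$, the periodic solutions of*

$$\beta u_\beta+H(\zeta+\nabla u_\beta)=F$$

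*are such that $\beta u_\beta$ converges uniformly to a constant as $\beta\to0$.*

**Proof.** Comparison with constants and with translates shows that the functions $\beta u_\beta$ are uniformly bounded and have the modulus of continuity of $F$. Multiply the equation by $\beta^\kappa$. By stability and the sign condition, any uniform limit $w$ of $\beta u_\beta$ solves $\varepsilon|w_x|-|w_y|=0$. Then $tw$ solves (4) with payoff $w$, so $W_T^\varepsilon=w$ for this payoff. Nonresonance forces $w$ to be a constant $c$.

If $|\beta u_\beta-c|\le\delta$ for one value of $\beta$, comparison with $u_\beta$ plus suitable constants gives, for all $\beta'>0$,

$$|\beta'u_{\beta'}-c|\le\delta+\beta'(\max u_\beta-\min u_\beta).$$

Hence the whole family converges to $c$. ∎

The corollary covers $H=(\varepsilon^2|p|^2-|q|^2)/2$. For this Hamiltonian and $\zeta=0$, the optimal feedback associated with a smooth solution $u$ is exactly system (2), with $u$ in place of $F$ and $\varepsilon^2$ in place of $\varepsilon$.

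Two questions are not settled here. We do not know whether (15) lists all the resonant ratios of tori in the remaining dimensions. At a jump of $v$ we have determined the limits of $\max W_T^\varepsilon$ and $\min W_T^\varepsilon$, but we make no claim about convergence at each individual initial position.
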